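# Universality of Oscillations in Populations of Coordinators and Anticoordinators with Unequal Revision Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator takes an action when enough others take it, and an anticoordinator when few do. Well-mixed populations containing both can oscillate, but when everybody revises equally often the oscillations are known to vanish as the population grows. We ask which oscillations survive if the agents revise at constant but unequal rates. Take any smooth flow on a compact manifold, and any continuous family of waveforms that is indexed by its states and has a common trough. We construct a population whose mean dynamics have an attracting invariant manifold on which the share of adopters runs through these waveforms while the index follows the flow. The waveform error is uniformly small and the error in the vector field is small in $C^r$. In particular, every continuous periodic signal with values in $[0,1]$ is approximated by a stable oscillation. The population can be arbitrarily close to one of equally fast coordinators with uniformly distributed thresholds. Alternatively, at a reduced amplitude, all rates can be arbitrarily close to each other. Finite populations started near the manifold follow it, with high probability, for a time exponential in their size. Three rates suffice for chaotic mean dynamics.

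## I. Introduction

Styles are adopted and dropped, technologies are crowded into and abandoned, and volunteer numbers rise and fall. One explanation needs only two kinds of people: *coordinators*, who act when enough others act, and *anticoordinators*, who act when few do. If each of them watches only the total number of adopters, the model has no network and no mistakes, and each agent's state is a single bit. Such a simple mechanism might be expected to leave a signature on the oscillations it produces.

Threshold populations go back to Granovetter [2]. Populations of one kind equilibrate under asynchronous updates [3], and the equilibria of well-mixed populations of both kinds are characterized in [4]. Ramazi and Roohi [1] showed that the latter can fluctuate forever, constructed invariant sets that confine the fluctuations, and asked what features the oscillations share. Aghaeeyan and Ramazi [5] proved that, for finitely many types with distinct thresholds and uniformly random activation, the fluctuations vanish as the population grows; see [6] for a version with imitators. With equal rates the aggregate obeys a scalar equation [7], a property that payoff-dependent rates destroy [8]. Limit cycles have been obtained from group-dependent interactions [9], [10] and from delays [11], and they are classical for fast excitation with slow inhibition [12]. These works exhibit or exclude particular oscillations. To our knowledge, the range of oscillations that a well-mixed threshold population can produce has not been determined.

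Results asserting that a model class contains essentially arbitrary dynamics are known for competing species [13], nonlocal parabolic equations [14], recurrent neural networks [15], [16], and replicator dynamics [17]. There the nonlinearities have access to many variables. Here all agents respond to the same scalar. Our proof borrows the output-injection form from control theory [18], the use of hidden units from [15], [16], and the idea of passing many variables through one channel at different times from delay-based computing [19]. The new step is to store the variables in the heights of the turning points of the count, where threshold agents can read them separately.

We keep the decision rules of [1] and give each agent a constant revision rate. First, we show that every observable system that is linear apart from a Lipschitz function of one output is, on a bounded range of that output, exactly the mean dynamics of a population. Second, we prove that such populations approximate any oscillation whose shape is modulated by a smooth flow on a compact manifold, provided that the shapes have a common trough (Theorem 1). This happens at full amplitude, with an arbitrarily small share of anticoordinators. Third, we transfer the result to finite populations for exponentially long times (Theorem 2). Fourth, we obtain chaos with three rates. So once the rates are unrestricted, no feature of the shape of a stable periodic oscillation that is robust to small errors can be common to all populations. The attractors we construct are local, and we make no claim about other initial conditions.

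## II. Model

Each of $n$ agents plays $\mathtt A$ or $\mathtt B$. Agent $i$ has a *temper* $\tau_i\in[0,n-1]$ and a *threshold* $\tau_i/n$. Let $A_i$ be the number of other agents playing $\mathtt A$. When she is active, a coordinator chooses $\mathtt A$ if and only if $A_i\ge\tau_i$, and an anticoordinator does so if and only if $A_i\le\tau_i$. These are the best-response rules of [1].

The activation sequence is unrestricted in [1]. We generate it by independent Poisson clocks with constant rates, so the active agents are independent draws with probabilities proportional to the rates. The rates take finitely many distinct values $\lambda_1,\dots,\lambda_N>0$. The agents with rate $\lambda_j$ form *class* $j$.

A *profile* consists of these rates and of bounded threshold densities $\rho_j^+,\rho_j^-\ge0$ on $[0,1]$, for the coordinators and anticoordinators of each class, with total mass one. When a share $a$ plays $\mathtt A$, the mass of class-$j$ agents who prefer $\mathtt A$ is
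$$R_j(a)=\int_0^a\rho_j^++\int_a^1\rho_j^- .$$
We extend $R_j$ by constants outside $[0,1]$. With $x_j$ the mass of class-$j$ $\mathtt A$-players, the *mean dynamics* are
$$\dot x_j=\lambda_j\big(R_j(a)-x_j\big),\qquad a=x_1+\dots+x_N. \tag{1}$$
Section V relates (1) to the finite population.

*Granovetter's profile* has a single class, consisting of coordinators with uniformly distributed thresholds. A profile is *$\varepsilon$-close* to it if $\int_0^1|\rho_N^+-1|<\varepsilon$. In that case all agents outside a set of mass less than $\varepsilon$ are coordinators with the same rate.

A compact invariant set is *attracting* if it uniformly attracts one of its neighborhoods. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\partial=d/d\theta$, and we denote translation by $(S_\vartheta Y)(\theta)=Y(\theta+\vartheta)$. A function *vanishes to order $k$* at a point if it and its first $k-1$ derivatives vanish there.

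## III. Example and intuition

**Example 1.** Chua's circuit has the form
$$\dot z_1=k_1(z_2-z_1)-g(z_1),\quad \dot z_2=k_2(z_1-z_2)+k_3z_3,\quad \dot z_3=-k_4z_2-k_5z_3, \tag{2}$$
with $k_1,k_3\neq0$ and $g$ piecewise linear. We show in Section VI that any bounded part of its dynamics occurs in a population with three classes, the share of $\mathtt A$-players being an affine function of $z_1$.

The example works because its only nonlinearity depends on one variable. Each class in (1) passes a function of $a$ through an exponential filter. Coordinators supply the increasing part of that function and anticoordinators the decreasing part. Different rates give different filters, and linear feedback can move their poles anywhere. This may require far more agents than there are. However, a fast class with nearly uniform thresholds has $R_N(a)\approx a$, so it amplifies the influence of a small minority by a large factor.

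A general flow needs nonlinear functions of several variables, whereas the agents see only $a$. To get around this, let $a$ oscillate with many turning points per cycle, all at different heights. A band of width $\zeta$ is crossed in a time of order $\zeta$, but a turning point inside the band stays there for a time of order $\sqrt\zeta$. Agents with thresholds in a thin band therefore respond mainly to the height of one turning point. These heights serve as separate state variables. We hide them in the trough of the oscillation and use the rest of the cycle to display the desired waveform.

## IV. Prescribed oscillations

The following is our main result.

**Theorem 1.** *Let $Q$ be a compact smooth manifold without boundary, possibly a point, and let $X$ be a smooth vector field on $Q$. Let $W:Q\times\mathbb T\to[0,1]$ be continuous, with $W(u,0)=\min W$ for all $u\in Q$. For every integer $r\ge1$ and every $\varepsilon>0$ there is a profile with the following properties.*

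*(i) The mean dynamics have an attracting invariant $C^r$ manifold $\mathcal M$ with coordinates $(u,\vartheta)\in Q\times\mathbb T$, in which*
$$\dot u=X(u)+X_1(u,\vartheta),\qquad \dot\vartheta=\Omega\,\big(1+\omega(u,\vartheta)\big).$$
*Here $\Omega>1/\varepsilon$ is constant, and $X_1(\cdot,\vartheta)$ and $\omega(\cdot,\vartheta)$ have $C^r$ norm less than $\varepsilon$ for every $\vartheta$.*

*(ii) On $\mathcal M$, $|a-W(u,\vartheta)|<\varepsilon$.*

*(iii) The profile is $\varepsilon$-close to Granovetter's.*

*There is also a profile satisfying (i) whose rates are all within a factor $1+\varepsilon$ of each other, and for which $|a-\tfrac12-\delta(W(u,\vartheta)-\tfrac12)|<\delta\varepsilon$ on $\mathcal M$ for some $\delta>0$.*

**Corollary 1.** *For every continuous periodic $\bar a:\mathbb R\to[0,1]$ and every $\varepsilon>0$, some profile $\varepsilon$-close to Granovetter's has an attracting periodic orbit with $|a(t)-\bar a(t)|<\varepsilon$ for all $t$.*

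*Proof.* Let $Q$ be a point, and let $W$ be one period of $\bar a$ starting at a minimum. Apply Theorem 1 with a smaller tolerance, and multiply all rates by a constant so that the periods agree. The phase $\vartheta$ advances almost uniformly, so the claim follows from the uniform continuity of $\bar a$. ∎

**Corollary 2.** *Let $h:Q\to[0,1]$ be continuous. In Theorem 1(i), the profile can be chosen so that, in every cycle of $\vartheta$, both of the following hold: $|a-h(u)|<\varepsilon$ for all but a fraction $\varepsilon$ of the time, and the maximum of $a$ is within $\varepsilon$ of $h(u)$.*

*Proof.* Take $W(u,\vartheta)=h(u)\chi(\vartheta)$, where $\chi:\mathbb T\to[0,1]$ is continuous, $\chi(0)=0$, and $\chi=1$ outside a short arc. Use a smaller tolerance, and note that $u$ moves by $O(1/\Omega)$ in one cycle. ∎

The rest of this section proves Theorem 1.

### A. From single-output systems to populations

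Consider a system
$$\dot z=Mz+f(a),\qquad a=b+Cz,\qquad z\in\mathbb R^N, \tag{3}$$
where $C$ is a row vector, $(M,C)$ is observable, $b\in\mathbb R$, and $f:\mathbb R\to\mathbb R^N$ is Lipschitz.

**Lemma 1.** *Let $I=[m_0,m_1]\subset(0,1)$.*

*(a) For every $\varepsilon>0$ there are a profile with $N$ classes, $\varepsilon$-close to Granovetter's, and an affine bijection $z\mapsto x$ that preserves $a$ and carries (3) to (1) on $\{a\in I\}$.*

*(b) For any $N$ distinct positive rates there are a profile with these rates, a $\delta>0$, and an affine bijection that carries (3) on $\{a\in I\}$ to (1), the share of $\mathtt A$-players being $\frac12+\delta(a-\frac12)$.*

*Proof.* Fix distinct $\lambda_j>0$. By pole placement there is a column $\ell$ such that $M+\ell C$ has the eigenvalues $-\lambda_j$. The pair $(M+\ell C,C)$ is observable, so the eigenvectors $v_j$ can be normalized by $Cv_j=1$. Write
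$$z=\sum_jx_jv_j,\qquad f(a)-\ell(a-b)=\sum_j\lambda_jF_j(a)v_j .$$
Then $\dot x_j=\lambda_j(F_j(a)-x_j)$ and $a=b+\sum_jx_j$.

Put $D(s)=\det(s-M)$ and $E(s)=\prod_j(s+\lambda_j)$. We have $E=D\,(1-C(s-M)^{-1}\ell)$ and $C(s-M-\ell C)^{-1}=(D/E)\,C(s-M)^{-1}$. Hence
$$\sum_j\frac{\lambda_jF_j(a)}{s+\lambda_j}=\frac{C\operatorname{adj}(s-M)f(a)+(E(s)-D(s))(a-b)}{E(s)} .$$
Taking residues gives
$$F_j(a)=\frac{C\operatorname{adj}(-\lambda_j-M)f(a)-D(-\lambda_j)(a-b)}{\lambda_jE'(-\lambda_j)} . \tag{4}$$
Now add $b$ to $x_N$ and to $F_N$, so that $a=\sum_jx_j$.

With $(\cdot)^\pm$ denoting positive and negative parts, define
$$\mu_0=\sum_j\Big(F_j(m_0)-\int_I(F_j')^-\Big),\qquad \mu_1=1-\sum_j\Big(F_j(m_0)+\int_I(F_j')^+\Big).$$
Suppose that both are nonnegative. Set $\rho_j^\pm=(F_j')^\pm$ on $I$. Add class-$N$ coordinators of mass $\mu_0$ spread uniformly over $[0,m_0]$, and of mass $\mu_1$ spread uniformly over $[m_1,1]$. The total mass is one. On $I$ each difference $R_j-F_j$ is constant, and evaluation at $m_0$ shows that these constants sum to zero. Shifting each $x_j$ by its constant preserves $a$ and yields (1).

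For (a), fix $\lambda_1,\dots,\lambda_{N-1}$ and let $\lambda_N=\Lambda\to\infty$. By (4), in the Lipschitz norm on $I$,
$$F_j=O(1/\Lambda)\quad(j<N),\qquad F_N(a)=a+O(1/\Lambda).$$
So $\mu_0\to m_0$, $\mu_1\to1-m_1$, and $\rho_N^+\to1$ in $L^1$.

For (b), first multiply all $x_j$ and $F_j$ by $\delta$ and add $(1-\delta)/2$ to $x_N$ and $F_N$. Express the result in terms of the new sum $\frac12+\delta(a-\frac12)$, and replace $I$ by its image. As $\delta\to0$, both $\mu_0$ and $\mu_1$ tend to $\frac12$. ∎

It therefore suffices to construct a system of the form (3).

### B. Reduction to functions of one variable

Fix $r$. We call a compact invariant $C^r$ manifold *normally attracting* if there are constants $0\le r\beta_0<\beta_1$ such that the linearized flow is $O(e^{\beta_0|t|})$ on the tangent bundle for all $t$, and $O(e^{-\beta_1t})$ on the normal quotient bundle for $t\ge0$. Such manifolds persist under $C^r$-small perturbations (Lemma 6 in the Appendix).

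Let $Q$ be embedded in $\mathbb R^d$, and let $\operatorname{pr}$ be the nearest-point projection onto $Q$, which is smooth near $Q$. Consider a system with a distinguished linear function $\bar p\in\mathbb R^d$ of its state. An invariant manifold *models $X$ at speed $\sigma$ with accuracy $\kappa$* if $u=\operatorname{pr}(\bar p)$ maps it diffeomorphically onto $Q$ and, on it,
$$|\bar p-u|_\infty<\kappa,\qquad \|\dot u/\sigma-X\|_{C^r}<\kappa .$$
For fixed $\sigma$, this property survives $C^r$-small changes of the manifold and of the vector field.

**Lemma 2.** *For every $\kappa>0$ there are $\sigma>0$, an injective linear map $L:\mathbb R^d\to\mathbb R^{d'}$ with $d+d'$ odd, and polynomials $\gamma_1,\dots,\gamma_{d'}:\mathbb R\to\mathbb R^d$ such that*
$$\dot p=-p+\sum_i\gamma_i\big((L\bar p)_i\big),\qquad \dot{\bar p}=-\bar p+p \tag{5}$$
*has a normally attracting manifold, with $\beta_1<1$, that models $X$ at speed $\sigma$ with accuracy $\kappa$.*

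*Proof.* First replace the sum in (5) by $\Gamma_\sigma(\bar p)$, where
$$\Gamma_\sigma=\big(\mathrm{id}+2\sigma X+\sigma^2(DX)X\big)\circ\operatorname{pr}.$$
Substitution shows that $\{\bar p=u,\ p=u+\sigma X(u):u\in Q\}$ is invariant and carries the flow $\dot u=\sigma X(u)$.

For $\sigma=0$ this manifold consists of equilibria. Since $D\operatorname{pr}$ is then the orthogonal projection onto $T_uQ$, the eigenvalues transverse to the manifold are $-1$ and $-2$. By Lemma 6 it is normally attracting for small $\sigma>0$, and we may take $\beta_1<1$. Fix such a $\sigma$.

Now approximate $\Gamma_\sigma$ near $Q$ in $C^r$ by a polynomial map, and apply Lemma 6 again. Powers of linear forms span the polynomials, so this map is a finite sum $\sum_i\gamma_i((L\bar p)_i)$. Adding forms with $\gamma_i=0$ makes $L$ injective and $d+d'$ odd. ∎

### C. Storing variables in turning points

Let $J=2K-1\ge3$, and let $V_1$ be the $2K$-dimensional space of real trigonometric polynomials with mean zero and degree at most $K$.

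**Lemma 3.** *For every $\alpha\in(0,1)$ there is a $Y_0\in V_1$ with the following properties.*

*(a) It has exactly $J$ critical points $\theta_1,\dots,\theta_J$ in $[-\alpha,\alpha]$. They lie in $(-\alpha/2,\alpha/2)$, are nondegenerate, and have distinct critical values.*

*(b) The map $Y\mapsto(Y(\theta_j))_j$ from $V_1$ to $\mathbb R^J$ is onto, and its kernel is spanned by $\partial Y_0$.*

*(c) No nontrivial translation fixes $Y_0$.*

*Proof.* Choose distinct $\theta_j$ near $0$, and put $T(\theta)=\prod_j\sin\frac{\theta-\theta_j}2$. The trigonometric polynomials of degree at most $K$ that vanish at all $\theta_j$ form the plane spanned by $T\cos\frac\theta2$ and $T\sin\frac\theta2$. As the $\theta_j$ tend to $0$, the mean of the first tends to zero and the mean of the second tends to a positive number. So this plane meets $V_1$ in a line, spanned by $T\cdot(\cos\frac\theta2+\beta\sin\frac\theta2)$ with $\beta$ small. Counting dimensions shows that the evaluation map is onto.

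Let $Y_0\in V_1$ be the antiderivative of this generator. Its critical points are the $\theta_j$ and one point near $\pi$, and all are nondegenerate. Take $Y\in V_1$ with distinct values at the $\theta_j$. Replacing $Y_0$ by $Y_0+tY$ changes the critical values by $tY(\theta_j)+O(t^2)$, so it separates them for small $t\ne0$. Evaluation at the new critical points is still onto, and its kernel contains the derivative of the new $Y_0$. This proves (a) and (b).

A nontrivial translation fixing $Y_0$ would send each $\theta_j$ to another critical point with the same value. Only one other critical point exists and $J\ge3$, which proves (c). ∎

We call the $\theta_j$ *nodes*. Multiplying $Y_0$ by a positive constant preserves these properties.

Next we prepare the waveform. After an arbitrarily small affine change of $W$ and a reduction of $\varepsilon$, we may assume that
$$I:=[\min W-\varepsilon,\ \max W+\varepsilon]\subset(0,1).$$
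Write $m=\min W$, and choose $\alpha\in(0,1)$ such that $W-m<\varepsilon/8$ on $Q\times[-2\alpha,2\alpha]$. Take a fine smooth partition of unity on $\mathbb T$ and discard the members whose supports meet $[-\alpha,\alpha]$. Sampling $W$ and smoothing in $u$ gives smooth functions $\chi_i\ge0$ on $\mathbb T$ and $h_i\ge0$ on $Q$ with
$$\chi_i=0\text{ on }[-\alpha,\alpha],\qquad \sum_i\chi_i\le1,\qquad \Big|W-m-\sum_ih_i\chi_i\Big|<\frac\varepsilon4 . \tag{6}$$
Embed $Q$ in some $\mathbb R^d$ so that the $h_i$ are the first coordinates, and put $\chi_i=0$ for the remaining coordinates.

Apply Lemma 2 with $\kappa=\varepsilon/32$, and then Lemma 3 with $J=d+d'$. Scale $Y_0$ so that $|Y_0|<\varepsilon/16$, and set
$$b=m-\varepsilon/8,\qquad a_j=b+Y_0(\theta_j).$$
The levels $a_j$ are distinct and lie below $m-\varepsilon/16$. We call a smooth function $P$ on $\mathbb T$ *readable* if it has the same 2-jet as $b+Y_0$ at every node and, for every $j$, the node $\theta_j$ is its only critical point at the level $a_j$.

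Readability is open in $C^2$ among functions with these 2-jets. Indeed, near $\theta_j$ the second derivative keeps its sign, and away from $\theta_j$ the quantity $|P-a_j|+|\partial P|$ is bounded below.

**Lemma 4.** *There are trigonometric polynomials $B_0,\dots,B_d$, vanishing to order 5 at all nodes, such that for all $u\in Q$ and $|\bar p-u|_\infty\le\kappa$ the function*
$$b+Y_0+B_0+\sum_{i=1}^d\bar p_iB_i$$
*is readable and within $3\varepsilon/4$ of $W(u,\cdot)$.*

*Proof.* Define $P^0=b+Y_0$ on $[-\alpha/2,\alpha/2]$ and $P^0=m$ outside $(-\alpha,\alpha)$. On each of the two remaining arcs, moving away from $0$, continue $P^0$ smoothly as follows. If it is descending, let it descend to a single turning point below all the $a_j$ and above $m-\varepsilon/4$. Then let it rise with nonzero slope until it reaches $m$. This function is readable and within $\varepsilon/4$ of $m$.

The function $P^0+\sum_i\bar p_i\chi_i$ equals $P^0$ on $[-\alpha,\alpha]$ and is at least $m-\kappa>\max_ja_j$ elsewhere. So it is readable too. By (6), it is within $\varepsilon/2+\kappa$ of $W(u,\cdot)$.

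The functions $P^0-b-Y_0$ and $\chi_i$ vanish near the nodes. Approximate them in $C^4$ by trigonometric polynomials, and remove the resulting small 4-jets at the nodes by Hermite interpolation of a fixed degree. This gives $B_0$ and the $B_i$. For sufficiently good approximations, the claim follows from openness and compactness. ∎

### D. Reading the turning points

Let $V_2$ be the space of all real trigonometric polynomials up to a degree large enough to contain the $B_i$. Let $\mathcal D\subset V_2$ consist of those that vanish to order 3 at all nodes, and choose complements
$$V_1=\mathbb R\,\partial Y_0\oplus U,\qquad V_2=\mathcal D\oplus\mathcal E .$$
By Lemma 3(b), evaluation at the nodes identifies $U$ with $\mathbb R^J$. The $\mathcal E$-component of an element of $V_2$ is a linear function of its 2-jets at the nodes.

For $\xi=(v,w,e)\in U\times\mathcal D\times\mathcal E$ and small $\zeta>0$, define
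$$P_\xi=b+Y_0+w+\zeta(v+e),\qquad y_j=v(\theta_j)+e(\theta_j).$$

**Lemma 5.** *Let $\mathcal K$ be a compact set of $\xi$ on which $b+Y_0+w$ is readable. For every node $\theta_j$ and every smooth $g:\mathbb R\to\mathbb R$ there is a $\psi\in C_c^\infty(\mathbb R)$ such that, for every smooth $k:\mathbb T\to\mathbb R$,*
$$\frac1{2\pi}\int_{\mathbb T}k(\vartheta)\,\zeta^{-1/2}\psi\Big(\frac{P_\xi(\vartheta)-a_j}\zeta\Big)d\vartheta=k(\theta_j)\,g(y_j)+O(\zeta^{1/2}). \tag{7}$$
*If $k$ vanishes to order 3 at $\theta_j$, the left side is $O(\zeta^{3/2})$. Both estimates hold on $\mathcal K$ together with all $\xi$-derivatives up to order $r$.*

*Proof.* Suppose that $\theta_j$ is a maximum of $Y_0$; a minimum is treated by reflection. Put $c_j=\frac1{2\pi}\sqrt{2/|\partial^2Y_0(\theta_j)|}$. Let $\mathcal Y$ be a compact interval whose interior contains all values of $y_j$ on $\mathcal K$. Modify $g$ outside $\mathcal Y$ so that it has compact support, and set
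$$\psi(y)=\frac1{\pi c_j}\int_{\mathbb R}g'(y-t^2)\,dt .$$
This is Abel's inversion formula. In polar coordinates,
$$c_j\int_{\mathbb R}\psi(y-t^2)\,dt=\int_0^\infty g'(y-s)\,ds=g(y). \tag{8}$$
The function $\psi$ vanishes far to the left. Its values to the right of $\mathcal Y$ do not enter (8) for $y\in\mathcal Y$. We change them so that $\psi$ has compact support and $\int\psi=0$.

It suffices to prove the estimates locally in $\xi$. By readability and a partition of unity, for small $\zeta$ the integral splits into a part near $\theta_j$ and finitely many parts on arcs where $\partial P_\xi\neq0$.

On such an arc, substitute $P_\xi=a_j+\zeta t$. The contribution becomes
$$\zeta^{1/2}\int G(a_j+\zeta t,\xi,\zeta)\,\psi(t)\,dt$$
with $G$ smooth. Since $\int\psi=0$, it is $O(\zeta^{3/2})$ with all $\xi$-derivatives.

Near $\theta_j$, the Morse lemma with parameters gives a smooth substitution $\vartheta=\Theta(s,\xi,\zeta)$ such that
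$$P_\xi=a_j+\zeta\,y(\xi,\zeta)-s^2 .$$
Here $y$ is smooth. Because $w$ vanishes to order 3 at $\theta_j$, at $\zeta=0$ we have
$$y=y_j,\qquad \Theta(0,\xi,0)=\theta_j,\qquad \Theta_s(0,\xi,0)=2\pi c_j .$$
With $s=\sqrt\zeta\,t$, this part of the integral is
$$\frac1{2\pi}\int k\big(\Theta(\sqrt\zeta\,t,\xi,\zeta)\big)\,\Theta_s(\sqrt\zeta\,t,\xi,\zeta)\,\psi\big(y(\xi,\zeta)-t^2\big)\,dt .$$
The range of $t$ is bounded, so this is a smooth function of $(\sqrt\zeta,\xi)$. By (8), its value at $\zeta=0$ is $k(\theta_j)g(y_j)$, which proves (7).

Finally, $\Theta(\sqrt\zeta\,t,\xi,\zeta)-\theta_j$ is $\sqrt\zeta$ times a smooth function of $(\sqrt\zeta,t,\xi)$. If $k$ vanishes to order 3 at $\theta_j$, the integrand therefore contains a factor $\zeta^{3/2}$. ∎

### E. Proving Theorem 1

*Step 1: the target system.* Write $v=(p,q)\in\mathbb R^d\times\mathbb R^{d'}$ through its values at the nodes, and split $y=(y',y'')$ in the same way. Consider
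$$\dot v=g(y),\qquad \dot w=-w+B_0+\sum_{i=1}^dy'_iB_i,\qquad \dot e=-e, \tag{9}$$
where
$$g(y)=\Big(-y'+\sum_i\gamma_i(y''_i),\ \ -y''+Ly'\Big)\in U .$$

Let $L^+$ be a left inverse of $L$, and put $\bar p=L^+q$. The three quantities
$$e,\qquad q-L\bar p,\qquad w-B_0-\sum_i\bar p_iB_i$$
obey a closed linear system: each decays at rate one, and the last two are also driven linearly by $e$. Their common zero set is an invariant affine subspace on which (9) reduces to (5).

Let $\mathcal N_0$ be the manifold of Lemma 2 inside this subspace. The added directions have $-1$ as their only eigenvalue and $\beta_1<1$. By variation of constants, $\mathcal N_0$ is normally attracting for (9). It models $X$ at speed $\sigma$ with accuracy $\kappa$. By Lemma 4, it has a compact neighborhood $\mathcal K$ on which $b+Y_0+w$ is readable.

*Step 2: a single-output system.* Both $g(y)$ and $B_0+\sum_iy_i'B_i$ are finite sums of terms of the form $\tilde g(y_j)Z_*$. Here $\tilde g$ is a smooth scalar function and $Z_*$ is a fixed vector, belonging to $U$ in the first case and to $\{B_0,\dots,B_d\}$ in the second. For each term, take $\psi$ from Lemma 5 and form
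$$\zeta^{-1/2}\,\psi\Big(\frac{a-a_j}\zeta\Big)\,S_{\theta_j}Z_* .$$
Summing over the terms of the two expressions gives smooth, compactly supported maps $f_1:\mathbb R\to V_1$ and $f_2:\mathbb R\to V_2$. For $\nu>0$, consider the system on $V_1\times V_2$
$$\dot Y=\partial Y+\nu\zeta f_1(a),\qquad \dot Z=\partial Z-\nu Z+\nu f_2(a),\qquad a=b+Y(0)+Z(0). \tag{10}$$
It has the form (3). The linear part has the distinct eigenvalues $\mathrm ik$ in the first block and $\mathrm ik-\nu$ in the second. Each eigenvector $e^{\mathrm ik\theta}$ has output one, so the system is observable.

*Step 3: the averaged equations.* By Lemma 3(c), the translates of $Y_0$ form an embedded circle, and $U$ is transverse to it at $Y_0$. So, for small $\zeta$,
$$Y=S_\vartheta(Y_0+\zeta v),\qquad Z=S_\vartheta(w+\zeta e)$$
defines coordinates $(\xi,\vartheta)\in\operatorname{int}\mathcal K\times\mathbb T$ on an open set. In these coordinates $a=P_\xi(\vartheta)$. Substituting in (10) gives
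$$\dot\xi=\nu\,G(\xi,\vartheta),\qquad \dot\vartheta=1+\nu\zeta H(\xi,\vartheta),$$
where $G=(G_v,G_w,G_e)$ and $H$ do not depend on $\nu$ and are determined by
$$H\,\partial(Y_0+\zeta v)+G_v=S_{-\vartheta}f_1(P_\xi(\vartheta)), \tag{11}$$
$$\zeta H\,\partial(w+\zeta e)+G_w+\zeta G_e=-w-\zeta e+S_{-\vartheta}f_2(P_\xi(\vartheta)). \tag{12}$$
The coefficients on the left do not depend on $\vartheta$, so these equations can be averaged over $\vartheta$. We denote averages by a bar. All error terms below are in $C^r(\mathcal K)$.

Apply Lemma 5 to the coordinates of $\vartheta\mapsto S_{\theta_j-\vartheta}Z_*$, whose value at $\vartheta=\theta_j$ is $Z_*$. The average of the right side of (11) is $g(y)+O(\zeta^{1/2})$. Since $g(y)\in U$, we get
$$\bar H=O(\zeta^{1/2}),\qquad \bar G_v=g(y)+O(\zeta^{1/2}).$$
Likewise, the last term of (12) has average $B_0+\sum_iy_i'B_i+O(\zeta^{1/2})$.

We need a better estimate for the $\mathcal E$-component of that average. Its 2-jet at a node $\theta_l$ is a sum of integrals (7) with weights
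$$k(\vartheta)=(\partial^sB_i)(\theta_l+\theta_j-\vartheta),\qquad s=0,1,2 .$$
Because $B_i$ vanishes to order 5 at $\theta_l$, these weights vanish to order 3 at $\vartheta=\theta_j$. So the $\mathcal E$-component is $O(\zeta^{3/2})$. The term $\zeta\bar H\,\partial(w+\zeta e)$ is also $O(\zeta^{3/2})$. Splitting the average of (12) along $\mathcal D\oplus\mathcal E$ gives
$$\bar G_w=-w+B_0+\sum_iy_i'B_i+O(\zeta^{1/2}),\qquad \bar G_e=-e+O(\zeta^{1/2}).$$
Thus $\bar G$ converges in $C^r(\mathcal K)$ to the vector field (9) as $\zeta\to0$.

*Step 4: choosing the parameters.* By Lemma 6, for small $\zeta$ the field $\bar G$ has a normally attracting manifold $\mathcal N$, as close to $\mathcal N_0$ as we wish. It models $X$ at speed $\sigma$ with accuracy $\kappa$. Fix such a $\zeta$.

By Lemma 7 in the Appendix, for small $\nu$ the system (10) has an attracting invariant $C^r$ manifold $\mathcal M$. In coordinates $\eta=\xi+O(\nu)$, its slices $\{\vartheta=\text{const}\}$ tend to $\mathcal N$ in $C^r$, and $\dot\eta=\nu(\bar G(\eta)+O(\nu))$. Set $u=\operatorname{pr}(\bar p(\eta))$. Then $(u,\vartheta)$ are coordinates on $\mathcal M$, and
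$$\dot u=\nu\sigma\big(X(u)+X_1(u,\vartheta)\big),\qquad \|X_1(\cdot,\vartheta)\|_{C^r}<\varepsilon .$$
Divide the vector field (10) by $\nu\sigma$, which preserves the form (3) and observability. For small $\nu$ this gives (i), with $\Omega=1/(\nu\sigma)$ and $\omega=\nu\zeta H$.

On $\mathcal M$ we have $a=P_\xi(\vartheta)$, and $\xi$ is arbitrarily close to the point of $\mathcal N_0$ with the same $u$. If $\zeta$ and then $\nu$ are small enough, Lemma 4 gives $|a-W(u,\vartheta)|<7\varepsilon/8$. In particular, a neighborhood of $\mathcal M$ lies in $\{a\in I\}$.

Lemma 1(a) now turns the system into a profile satisfying (i)–(iii). Lemma 1(b), with distinct rates in $[1,1+\varepsilon]$, gives the last assertion of the theorem. ∎

## V. Finite populations

A finite population is *$\eta$-close* to a profile if it uses the same rates and satisfies the following condition. For every class, each of the two kinds, and every interval, the fraction of all agents who are of that class and kind and have a threshold in that interval is within $\eta$ of the mass given by the profile. Such populations exist for all large $n$. Rounding the thresholds to a grid shows that the number of types can be kept bounded, as in [1], [5].

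Let $x_j^n(t)$ be the number of class-$j$ $\mathtt A$-players divided by $n$.

**Theorem 2.** *Let $\mathcal M$ be an attracting set of (1). It has a neighborhood $\mathcal U$ with the following property. For all $T,\varepsilon>0$ there are $\eta,c,T_0,n_0>0$ such that, for every $\eta$-close population of size $n\ge n_0$ with $x^n(0)\in\mathcal U$, the following holds with probability at least $1-e^{-cn}$. For every $t\in[T_0,e^{cn}]$ there is a solution $x(\cdot)$ on $\mathcal M$ with*
$$\sup_{0\le s\le T}|x^n(t+s)-x(s)|<\varepsilon .$$

Such initial states exist. A solution on $\mathcal M$ satisfies $x_j(t)=\int_0^\infty\lambda_je^{-\lambda_js}R_j(a(t-s))\,ds$, so $x_j$ lies between zero and the mass of class $j$.

*Proof.* We use the standard fluid-limit argument [20], [21]. Let $a^n=\sum_jx^n_j$. The drift of $x_j^n$ is $\lambda_j(\hat R_j-x_j^n)$, where $\hat R_j$ is the fraction of all agents who are in class $j$ and currently prefer $\mathtt A$. Each agent compares her temper with $na^n$ or $na^n-1$. Since the densities are bounded,
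$$|\hat R_j-R_j(a^n)|\le2\eta+O(1/n).$$
The martingale part has jumps of size $1/n$ occurring at a total rate $O(n)$. The exponential martingale inequality and Gronwall's lemma give the following estimate. For all $S,\delta_1>0$ there are $\eta,c_1>0$ such that, for large $n$ and from any state, $x^n$ stays within $\delta_1$ of the corresponding solution of (1) for a time $S$, except with probability $e^{-c_1n}$.

Let $\mathcal U$ be a compact neighborhood that $\mathcal M$ attracts uniformly. Choose $\delta_1<\varepsilon/2$ such that the $2\delta_1$-neighborhood of $\mathcal M$ lies in $\mathcal U$, and such that solutions starting within $\delta_1$ of each other stay within $\varepsilon/2$ for a time $T$. Choose $T_0$ such that all solutions starting in $\mathcal U$ are within $\delta_1$ of $\mathcal M$ from time $T_0$ on.

Apply the estimate with $S=2T_0+T$ at the times $kT_0\le e^{cn}$, where $c=c_1/3$. By the Markov property and a union bound, all these applications succeed with probability at least $1-e^{-cn}$ for large $n$. On that event, induction gives $x^n(kT_0)\in\mathcal U$. For $t\in[(k+1)T_0,(k+2)T_0]$, the solution started from $x^n(kT_0)$ is within $\delta_1$ of $\mathcal M$ at time $t$. It stays within $\varepsilon/2$ of a solution on $\mathcal M$ during $[t,t+T]$, and $x^n$ stays within $\delta_1$ of it. ∎

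## VI. Revisiting Example 1

**Corollary 3.** *For any three distinct rates there is a profile whose mean dynamics have a compact invariant set with positive topological entropy. There is also such a profile with three classes that is arbitrarily close to Granovetter's.*

*Proof.* Galias [22] proved, with computer assistance, that for suitable parameters the flow (2) has a compact invariant set with positive topological entropy. With the output $z_1$, the observability matrix of the linear part of (2) is triangular with diagonal $1,k_1,k_1k_3$. Put $a=\frac12+\delta_0z_1$, with $\delta_0>0$ so small that $a\in[\frac14,\frac34]$ on this set. Then (2) has the form (3), and both parts of Lemma 1 apply. ∎

Three is the smallest possible number of rates. With one rate, (1) is scalar and its solutions are monotone. With two rates it is planar, so the Poincaré–Bendixson theorem applies.

## VII. Conclusion

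With constant but unequal revision rates, a well-mixed population of coordinators and anticoordinators can approximate any periodic waveform, and the heights of its peaks can approximately follow any continuous observable of a smooth flow on a compact manifold. An arbitrarily small minority added to Granovetter's population is enough. Complicated cycles in adoption data therefore need not indicate a network, delays, or outside shocks. Moreover, a periodic aggregate record of finite precision cannot by itself refute the large-population model unless the rates or thresholds are restricted.

Our attractors are local, and finite populations are shown to follow them for exponentially long times, not forever. We have given no bounds on the number of rates, on their ratio in the full-amplitude construction, or on the constants $\delta$ and $c$. We also do not know whether the common trough in Theorem 1 can be dispensed with.

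## Appendix

The first result is the persistence theorem of Fenichel [23] and of Hirsch, Pugh, and Shub [24, Theorem 4.1], in the form used above.

**Lemma 6.** *Let $\mathcal N$ be a normally attracting $C^r$ manifold of a smooth vector field. It has a neighborhood $\mathcal O$ with the following property. Every vector field sufficiently $C^r$-close to the given one, and every diffeomorphism sufficiently $C^r$-close to its time-one map, has an invariant $C^r$ manifold that attracts $\mathcal O$ and is the largest invariant subset of $\mathcal O$. This manifold tends to $\mathcal N$ in $C^r$ as the perturbation tends to zero. For vector fields it is normally attracting, with exponents arbitrarily close to the original ones.*

The second is a standard consequence of averaging [25].

**Lemma 7.** *Consider $\dot\xi=\nu G(\xi,\vartheta)$, $\dot\vartheta=1+\nu\tilde H(\xi,\vartheta)$, with $G$ and $\tilde H$ smooth and $\vartheta\in\mathbb T$. Suppose that the average $\bar G$ has a normally attracting manifold $\mathcal N$. For small $\nu$ there are coordinates $\eta=\xi+O(\nu)$ near $\mathcal N$ in which $\dot\eta=\nu(\bar G(\eta)+O(\nu))$, and there is an attracting invariant $C^r$ manifold whose slices $\{\vartheta=\text{const}\}$ tend to $\mathcal N$ as $\nu\to0$. The errors and the convergence are in $C^r$ with respect to $\eta$, uniformly in $\vartheta$.*

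*Proof.* Substitute $\xi=\eta+\nu\int_0^\vartheta(G(\eta,s)-\bar G(\eta))\,ds$. Then
$$d\eta/d\vartheta=\nu\bar G(\eta)+O(\nu^2),$$
together with all $\eta$-derivatives. Let $\Phi$ be the map from $\vartheta=0$ to $\vartheta=2\pi$, and let $k=\lceil1/(2\pi\nu)\rceil$. Gronwall's lemma, applied to this equation and its variational equations, shows that $\Phi^k$ tends in $C^r$ to the time-one map of $\bar G$.

By Lemma 6, $\Phi^k$ has an attracting invariant manifold $\mathcal N_\nu$ close to $\mathcal N$. The sets $\Phi^{\pm1}(\mathcal N_\nu)$ are also $\Phi^k$-invariant and lie in $\mathcal O$, so they are contained in $\mathcal N_\nu$. Hence $\Phi(\mathcal N_\nu)=\mathcal N_\nu$.

Transport $\mathcal N_\nu$ by the flow over $0\le\vartheta\le2\pi$. The transport maps are $O(\nu)$-close to the identity in $C^r$, so the result is the required manifold. ∎
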